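\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\trans{^\mathrm{T}}
\def\tr{\operatorname{tr}}
\def\E{\mathbb{E}}
\def\PN{\mathbb{P}_N}
\def\F{\mathcal{F}}
\def\sumI{\sum_{i=1}^N}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\x{\mathbf{x}}
\def\X{\mathbf{X}}
\def\z{\mathbf{z}}
\def\Z{\mathbf{Z}}
\def\f{\mathbf{f}}
\def\g{\mathbf{g}}
\def\G{\mathbf{G}}
\def\bb{\boldsymbol{\beta}}
\def\0{\mathbf{0}}
\def\A{\mathbf{A}}
\def\D{\mathbf{D}}
\def\bH{\mathbf{H}}
\def\I{\mathbf{I}}

\title{An elementary proof of the prediction optimality of surrogate-assisted sampling under measurement constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When responses are expensive, a risk prediction model must be trained on a labeled subsample, and its accuracy depends on how that subsample is drawn. Park and Lee (2026) proposed a sampling design whose expected cross-entropy loss, according to their main theorem, is within $o_p(N^{-1})$ of the best attainable under the budget. Their argument passes through consistency and asymptotic normality of extremum estimators. We give a short proof that uses no limit theorem. For every data set, the excess loss equals a quadratic form in the weighted score, up to the cube of the error of one finite-dimensional weighted average. The quadratic form has an explicit mean, and a fourth-moment calculation controls the remainder. The proof supplies two steps missing from the original argument, is uniform over competing designs, gives a rate, and allows the pilot estimator to come from the same data.
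\end{abstract}

\section{Introduction}

In electronic health records and similar databases, covariates are recorded for everyone, while each verified response has a cost. A common strategy is to verify a random subsample and to minimize an inverse-probability-weighted loss. Choosing the sampling probabilities to reduce the prediction risk of such an estimator was studied in active learning by \citet{kanamori2003}, \citet{bach2006} and \citet{imberg2020}. \citet{imberg2023} treat general design criteria, taking the covariance expansion of the estimator as a hypothesis. More recently, \citet{wangxi2026} obtained a second-order expansion of the parameter mean squared error under stronger smoothness conditions.

We consider the main result of \citet[Theorem 3]{park2026}, which states that their design minimizes the expected cross-entropy loss to order $N^{-1}$ in a smooth, possibly nonconvex, binary regression model. Theirs is the only proof we know. It first establishes consistency and asymptotic normality, and in all it invokes the central limit theorem and five results of \citet{newey1994}. Two steps are left open. The expected loss involves second and third moments of the estimator, which convergence in distribution does not control. Moreover, the limit theorem is proved for a fixed sampling function, whereas the proposed design depends on the pilot estimator and on all $N$ covariate vectors.

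Our proof replaces this theory by one deterministic inequality, and is simpler in three respects. First, it needs only Taylor's formula, a finite cover of a compact set, and the fourth moment of a sum of bounded independent variables. Second, the inequality holds for every data set, so it can be integrated directly, with no separate argument for convergence of moments. Third, it holds for all admissible weights, so the estimated design need not be shown to have a limit.

The ingredients have a long history. The finite cover is the device of \citet{wald1949}, and the expansion of the score equation is that of \citet{cramer1946}. Closest in method is \citet{kuchibhotla2018}, whose deterministic inequalities locate a root of a smooth estimating equation when the score is small. Closest in conclusion is \citet{frostig2015}, who expand the expected excess risk for independent, identically distributed convex losses, and who also use boundedness of the risk away from its minimizer. What we add is a bound for the global minimizer that requires neither a small score nor convexity in the parameter.

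Section \ref{sec:results} gives the setting and the theorems. Section \ref{sec:examples} shows by example that two conventions implicit in the original proof cannot be dropped, and Section \ref{sec:discussion} discusses the scope of the result. All proofs are in the Supplementary Material, which does not depend on the examples or on any cited result.

\section{Main results}\label{sec:results}

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$y_i$, $\x_i=(s_i,\z_i)$ & Binary response; surrogate and other covariates\\
$\pi_i$, $\delta_i$ & Sampling probability and indicator, both equal to $1$ if $s_i=1$\\
$\PN f$ & Weighted average $N^{-1}\sum_i w_if(y_i,\x_i)$, where $w_i=\delta_i/\pi_i$\\
$\E f$ & Population mean $\E f(Y,\X)$\\
$\ell_{\bb}$, $Q(\bb)$ & Cross-entropy loss and its population mean\\
$\g$, $\bH$ & Gradient and Hessian of $\ell_{\bb}(y,\x)$ at $\bb_0$\\
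$\F$ & Covariates and external information\\
$\|\cdot\|$ & Euclidean norm (Frobenius norm for matrices)\\
\bottomrule
\end{tabular}
\caption{Notation}
\label{tab:symbols}
\end{table}

Table \ref{tab:symbols} collects the notation. The letter $K$ denotes a finite constant that may change from line to line. It may depend on the model, the distribution of $\X$ and the constant $\epsilon_\pi$ below, but not on $N$, the budget or the design. All minimizers are chosen measurably.

\subsection{The weighted estimator}

Let $(y_i,\x_i)$, $i=1,\dots,N$, be independent copies of $(Y,\X)$. The model $p(\x,\bb)\in[0,1]$, $\bb\in\Theta\subset\mathbb{R}^d$, satisfies $\Pr(Y=1\mid\X)=p(\X,\bb_0)$. With the convention $0\cdot\infty=0$, put
\[
\ell_{\bb}(y,\x)=-y\log p(\x,\bb)-(1-y)\log\{1-p(\x,\bb)\},\qquad Q(\bb)=\E\ell_{\bb},
\]
and
\[
\A(\x,\bb)=\frac{\nabla p(\x,\bb)\nabla p(\x,\bb)\trans}{p(\x,\bb)\{1-p(\x,\bb)\}},\qquad \D=\E\A(\X,\bb_0),
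\]
where derivatives are taken in $\bb$.

Let $\F$ be the $\sigma$-field generated by $\x_1,\dots,\x_N$ and any external information independent of the sample, such as a separate pilot study. A \emph{design} is a random vector $\pi=(\pi_1,\dots,\pi_N)$ with $\pi_i=1$ whenever $s_i=1$. It is \emph{response-free} if it is $\F$-measurable. This includes every design of the form $\pi_i=\pi(\z_i)$ for $s_i=0$. Given $\F$, the responses and $\pi$, the indicators $\delta_i$ are independent $\mathrm{Bernoulli}(\pi_i)$ variables. The estimator is any
\[
\wh\bb_\pi\in\arg\min_{\bb\in\Theta}\PN\ell_{\bb}.
\]
The following conditions are contained in those of the same names in \citet{park2026}.
\begin{enumerate}
\item[(C1)] $\Theta$ is compact, $\bb_0$ is an interior point, and $p(\x,\bb_0)\in(\epsilon_p,1-\epsilon_p)$ for a fixed $\epsilon_p>0$.
\item[(C2)] The functions $p(\x,\cdot)$, indexed by $\x$, are equicontinuous on $\Theta$ and have uniformly bounded third derivatives.
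\item[(C3)] $\bb_0$ is the only minimizer of $Q$, and $\D$ is positive definite.
\item[(C4)] Every $\pi_i$ lies in $[\epsilon_\pi,1]$ for a fixed $\epsilon_\pi>0$.
\end{enumerate}

\begin{theorem}\label{th:linear}
Under Conditions (C1)--(C4), there is a bounded vector-valued function $\f(y,\x)$, which includes $\g$ among its coordinates and does not depend on $N$ or the design, such that $T=\|\PN\f-\E\f\|$ satisfies
\begin{equation}\label{eq:linear}
\|\wh\bb_\pi-\bb_0\|\le KT,\qquad \|\wh\bb_\pi-\bb_0+\D^{-1}\PN\g\|\le KT^2
\end{equation}
for every realization of the data and the weights. Moreover, $\E T^4\le KN^{-2}$.
\end{theorem}

Theorems 1 and 2 of \citet{park2026} are by-products, although we do not need them. The first bound gives consistency. For a fixed function $\pi(\cdot)$, the second reduces asymptotic normality to the ordinary central limit theorem for $\PN\g$.

\subsection{Optimality of the sampling design}

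We make explicit two conventions of the original proof. First, the quantity written there as $Q(\wh\bb_\pi)$ is averaged over the estimator as well as the future observation; see its equations (S.1) and (S.2). We write it as $\E Q(\wh\bb_\pi)$, and we also treat the average conditional on $\F$. Second, the dominating function in its Section S.2 uses the bounds of (C1) at every $\bb\in\Theta$, which makes $Q\le\log(1/\epsilon_p)$. We use only the weaker property that $Q$ is bounded on $\Theta$. Remark \ref{rem:cap} covers unbounded $Q$.

Write $\g_i=\g(y_i,\x_i)$ and
\[
a_i=\tr\{\D^{-1}\A(\x_i,\bb_0)\},\qquad b_i=\g_i\trans\D^{-1}\g_i,\qquad \Phi(\pi)=\frac1N\sumI\frac{a_i}{\pi_i}.
\]

\begin{theorem}\label{th:risk}
Under Conditions (C1)--(C4), with $Q$ bounded, every design satisfies
\[
\E\{Q(\wh\bb_\pi)\mid\F\}=Q(\bb_0)+\frac1{2N}\,\E\Big(\frac1N\sumI\frac{b_i}{\pi_i}\Bigm|\F\Big)+R_\pi,\qquad \E|R_\pi|\le KN^{-3/2}.
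\]
For a response-free design, the conditional expectation on the right equals $\Phi(\pi)$.
\end{theorem}

Call a design \emph{feasible} if it satisfies (C4) and $\sum_{i:s_i=0}\pi_i\le C$, where the budget $C=C_N$ is large enough for such designs to exist. Given a pilot estimator $\wt\bb\in\Theta$, the design of \citet{park2026} is
\begin{equation}\label{eq:design}
\wh\pi\in\arg\min_{\pi\text{ feasible}}\sumI\frac{\wt a_i}{\pi_i},\qquad
\wt a_i=\tr\{\wt\D^{-1}\A(\x_i,\wt\bb)\},\qquad \wt\D=\frac1N\sumI\A(\x_i,\wt\bb).
\end{equation}
The terms with $s_i=1$ do not affect this minimization. If some $\wt a_i$ is undefined, let $\wh\pi$ be any feasible response-free design. As in the original paper, $\wt\bb$ is assumed consistent. Because $\Theta$ is bounded, this means that
\[
\eta_N=N^{-1/2}+\E\|\wt\bb-\bb_0\|\longrightarrow0.
\]

\begin{theorem}\label{th:optimal}
Assume Conditions (C1)--(C4), with $Q$ bounded, and let $\wt\bb$ be consistent. For every feasible response-free design $\pi$,
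\[
\E\{Q(\wh\bb_{\wh\pi})\mid\F\}\le\E\{Q(\wh\bb_\pi)\mid\F\}+\rho_N,\qquad \rho_N\ge0,
\]
where $\E\rho_N\le K\eta_N/N$ if $\wt\bb$ is $\F$-measurable, and $\E\rho_N\le K\eta_N^{1/2}/N$ in general. In particular, $\rho_N=o_p(N^{-1})$ and, uniformly in $\pi$,
\[
\E Q(\wh\bb_{\wh\pi})\le\E Q(\wh\bb_\pi)+o(N^{-1}).
\]
\end{theorem}

\begin{remark}\upshape
The last display gives Theorem 3 of \citet{park2026}. The $\F$-measurable case is the separate pilot sample assumed in their theory. The general case covers their two-step Algorithm 3, in which the pilot uses responses from the same $N$ observations and the indicators are then drawn afresh.
\end{remark}

\begin{remark}\label{rem:cap}\upshape
Under (C1)--(C4) alone, Theorems \ref{th:risk} and \ref{th:optimal} hold with $Q$ replaced by $\min(Q,M)$, for any fixed $M>Q(\bb_0)$ and with $K$ depending on $M$. The proofs are unchanged, since this function is bounded and agrees with $Q$ near $\bb_0$.
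\end{remark}

\begin{remark}\upshape
The proofs do not use the surrogate property $s=1\Rightarrow y=1$. In a correct model, that property is compatible with (C1) only if $\Pr(S=1)=0$. To admit confirmed positives, one can set $p(\x,\bb)\equiv1$ for $s=1$ and impose the bounds of (C1) only for $s=0$. Our proofs cover this version too. Define $\A$, and the function $u$ of Section \ref{sm:1}, to be zero for $s=1$; the functions $\ell_{\bb}$, $\g$, $\bH$ and $m_{\bb}$ then vanish at those observations.
\end{remark}

\section{Examples}\label{sec:examples}

The conclusion of Theorem \ref{th:optimal} can fail if either convention is removed. In both examples $S=0$.

\subsection{When the loss is not averaged over the estimator}

Take $p(\x,\beta)=\beta$, $\Theta=[1/4,3/4]$, $\beta_0=1/2$, $\epsilon_\pi=1/4$ and $C=N/2$, so that $\wh\pi_i=1/2$. Compare this design with $\pi_i=1/4$, drawing the two sets of indicators independently. By \eqref{eq:cubic} below and the central limit theorem, $N\{Q(\wh\beta_{\wh\pi})-Q(\wh\beta_\pi)\}$ converges in distribution to $(W_1^2-W_2^2)/2$, where $(W_1,W_2)$ is centered normal with variances $2$ and $4$ and covariance $1$. The limit is positive with positive probability. Hence the realized losses are not ordered up to $o_p(N^{-1})$.

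\subsection{When the population loss is unbounded}

Let $Z=\exp(-2/U)$ with $U$ uniform on $(0,1)$, and take
\[
p(z,\beta)=z+\max(\beta-z,0)^4,\qquad \Theta=[0,3/4],\qquad \wt\beta=\beta_0=1/2.
\]
Conditions (C1)--(C3) hold, also in their original form, and $Q(0)=\infty$ because $\E\log(1/Z)=\infty$. For $\beta>0$ we have $\max\{z,(\beta/2)^4\}\le p(z,\beta)<1/2$, so $\log\{1/p(Z,\beta)\}\le\{(8/U)\log(2/\beta)\}^{1/2}$. Thus $Q(\beta)\le K\{\log(2/\beta)\}^{1/2}$.

Break ties by taking the largest minimizer if the subsample is nonempty, and $0$ if it is empty. In the first case the estimator is at least $\min_iz_i$, since the weighted loss is constant on $[0,\min_iz_i]$. Let $N\ge2$ and $C=1+(N-1)\epsilon_\pi$. The feasible design $\pi=(1,\epsilon_\pi,\dots,\epsilon_\pi)$ never gives an empty subsample, so
\[
\E Q(\wh\beta_\pi)\le KN\,\E\big[\{\log(2/Z)\}^{1/2}\big]<\infty.
\]
The ratios $\wt a_i/\wt a_j$ are bounded by an absolute constant; choose $\epsilon_\pi$ so that $\epsilon_\pi^{-2}$ exceeds it. If some $\wh\pi_i$ were $1$, every other $\wh\pi_j$ would be $\epsilon_\pi$, and moving probability from $i$ to $j$ would change the objective in \eqref{eq:design} at the rate $\wt a_i-\wt a_j/\epsilon_\pi^2<0$. So all $\wh\pi_i<1$, the subsample is empty with positive probability, and $\E Q(\wh\beta_{\wh\pi})=\infty$.

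\section{Discussion}\label{sec:discussion}

We derived the optimality of the design \eqref{eq:design} from the deterministic bounds \eqref{eq:linear}. These hold without exception because an estimator far from $\bb_0$ forces $T$ to exceed a fixed constant, and the bounds are then trivial.

Two restrictions are shared with the original theorem. The floor $\epsilon_\pi$ is fixed, so the budget is at least a fixed fraction of the unlabeled pool. In addition, the model must be correct given $(S,\Z)$. If it is correct only for $\Pr(Y=1\mid\Z)$, then $\E(b_i\mid\F)$ need not equal $a_i$, and we make no optimality claim for \eqref{eq:design}. Tracking the constants as $\epsilon_\pi\to0$ would be a natural next step.

\clearpage
\section*{Supplementary material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

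The change of parameter $\bb\mapsto\D^{1/2}(\bb-\bb_0)$ preserves the conditions, the fitted models and the numbers $a_i,b_i,\wt a_i$, and it changes norms by bounded factors. We therefore take $\bb_0=\0$ and $\D=\I$. Write $p_{\bb}=p(\x,\bb)$, $\wh\bb=\wh\bb_\pi$ and $\G=\PN\g$, and note that $0\le w_i\le1/\epsilon_\pi$.

\subsection{Proof of Theorem \ref{th:linear}}\label{sm:1}

\emph{Near the origin.} On a closed ball about $\0$ in the interior of $\Theta$, the third derivatives of $p$ are bounded and $0\le p\le1$. The quadratic Taylor polynomial of $p$ at $\0$ is therefore bounded there, uniformly in $\x$, and hence so are its coefficients. Thus $\nabla p$ and $\nabla^2p$ are uniformly bounded on the ball. By (C1), on a smaller ball $\|\bb\|\le r\le1$ we have $\epsilon_p/2\le p_{\bb}\le1-\epsilon_p/2$, so the first three derivatives of $\ell_{\bb}$ are uniformly bounded as well. Taylor's formula gives a constant $L$ with
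\begin{equation}\label{eq:taylor}
\|\nabla\ell_{\bb}-\g-\bH\bb\|\le L\|\bb\|^2\qquad(\|\bb\|\le r).
\end{equation}
Decrease $r$ so that $Lr\le\epsilon_\pi/2$. With $u=(p_{\0}-y)/\{p_{\0}(1-p_{\0})\}$, differentiation gives $\g=u\nabla p_{\0}$ and $\bH=\g\g\trans+u\nabla^2p_{\0}$. Given $\X$, the variable $u$ has mean zero and variance $1/\{p_{\0}(1-p_{\0})\}$. Hence
\begin{equation}\label{eq:score}
\E(\g\mid\X)=\0,\qquad \E(\g\g\trans\mid\X)=\A(\X,\0),\qquad \E\bH=\I.
\end{equation}

\emph{Away from the origin.} As a function of $p$, the loss has second derivative $y/p^2+(1-y)/(1-p)^2\ge1$. So, on all of $\Theta$,
\[
\ell_{\bb}-\ell_{\0}\ge m_{\bb}:=u\,(p_{\bb}-p_{\0})+\tfrac12(p_{\bb}-p_{\0})^2.
\]
The functions $m_{\bb}$ are bounded, and by (C2) they depend continuously on $\bb$ in the supremum norm. Their mean $\E m_{\bb}=\frac12\E(p_{\bb}-p_{\0})^2$ is positive for $\bb\ne\0$, since otherwise $Q(\bb)=Q(\0)$. On the compact set $\Theta_r=\{\bb\in\Theta:\|\bb\|\ge r\}$ it is therefore at least $2c$, for some $c>0$. By compactness again, choose $\bb_1,\dots,\bb_J\in\Theta_r$ such that each $m_{\bb}$, $\bb\in\Theta_r$, is uniformly within $c\epsilon_\pi$ of some $m_{\bb_j}$. Define
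\[
\f=(\g,\bH,m_{\bb_1},\dots,m_{\bb_J}).
\]
Then $\|\G\|$, $\|\PN\bH-\I\|$ and all $|\PN m_{\bb_j}-\E m_{\bb_j}|$ are at most $T$.

\emph{Proof of \eqref{eq:linear}.} If $\|\wh\bb\|\ge r$, then for a suitable $j$,
\[
0\ge\PN(\ell_{\wh\bb}-\ell_{\0})\ge\PN m_{\wh\bb}\ge\PN m_{\bb_j}-c\ge c-T.
\]
So $T\ge c$, and both bounds in \eqref{eq:linear} hold because their left sides are bounded by a constant. If $\|\wh\bb\|<r$, then $\PN\nabla\ell_{\wh\bb}=\0$, and \eqref{eq:taylor} yields
\begin{equation}\label{eq:near}
\|\wh\bb+\G\|\le T\|\wh\bb\|+(L/\epsilon_\pi)\|\wh\bb\|^2.
\end{equation}
The right side is at most $T+\|\wh\bb\|/2$ by the choice of $r$. As $\|\G\|\le T$, it follows that $\|\wh\bb\|\le4T$. Substituting this into \eqref{eq:near} gives $\|\wh\bb+\G\|\le KT^2$.

\emph{The moment bound.} For a coordinate $f$ of $\f$, put $f_i=f(y_i,\x_i)$ and use the usual two-phase decomposition (see, e.g., \citealp{breslow2007}),
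\[
\PN f-\E f=\frac1N\sumI(f_i-\E f)+\frac1N\sumI(w_i-1)f_i.
\]
The terms of the first sum are bounded, centered and independent. So are those of the second, conditionally on $\F$, the responses and $\pi$. For independent centered variables with $|\xi_i|\le B$, expanding the fourth power gives $\E(\sum_i\xi_i)^4\le3N^2B^4$. Applying this to both sums and to the finitely many coordinates proves $\E T^4\le KN^{-2}$.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:risk}}

Integrate \eqref{eq:taylor} along the segment from $\0$ to $\bb$, take expectations, and use \eqref{eq:score}. This gives
\[
\big|Q(\bb)-Q(\0)-\tfrac12\|\bb\|^2\big|\le K\|\bb\|^3
\]
for $\|\bb\|\le r$. Since $Q$ and $\Theta$ are bounded, it holds on all of $\Theta$ with a larger $K$. By \eqref{eq:linear}, $\|\wh\bb\|^3\le KT^3$ and $\big|\|\wh\bb\|^2-\|\G\|^2\big|\le\|\wh\bb+\G\|\,\|\wh\bb-\G\|\le KT^3$. Therefore
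\begin{equation}\label{eq:cubic}
\big|Q(\wh\bb)-Q(\0)-\tfrac12\|\G\|^2\big|\le KT^3,\qquad \E T^3\le(\E T^4)^{3/4}\le KN^{-3/2}.
\end{equation}
Given $\F$, the responses and $\pi$, the mean of $w_iw_j$ is $1/\pi_i$ for $i=j$ and $1$ otherwise. Consequently,
\[
N^2\,\E(\|\G\|^2\mid\F)=\E\Big(\sumI\frac{b_i}{\pi_i}\Bigm|\F\Big)+\sum_{i\ne j}\E(\g_i\trans\g_j\mid\F).
\]
The last sum vanishes, because the $\g_i$ are independent and centered given $\F$. Taking conditional expectations in \eqref{eq:cubic} proves the expansion. The statement for response-free designs follows from $\E(b_i\mid\F)=a_i$, which holds by \eqref{eq:score}.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:optimal}}

On the ball $\|\bb\|\le r$, the matrix $\A(\x,\bb)$ is bounded and Lipschitz in $\bb$, uniformly in $\x$. Put
\[
V=\|\wt\bb\|+\Big\|\frac1N\sumI\A(\x_i,\0)-\I\Big\|.
\]
The second term has mean square at most $K/N$, so $\E V\le K\eta_N$. If $V$ is below a sufficiently small constant, then $\|\wt\D-\I\|\le KV\le1/2$. Hence $\|\wt\D^{-1}-\I\|\le KV$ and $\max_i|\wt a_i-a_i|\le KV$. Since $\wh\pi$ solves \eqref{eq:design}, every feasible $\pi$ then satisfies
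\begin{equation}\label{eq:plugin}
\Phi(\wh\pi)-\Phi(\pi)\le\frac1N\sumI(a_i-\wt a_i)\Big(\frac1{\wh\pi_i}-\frac1{\pi_i}\Big)\le KV.
\end{equation}
This is the standard comparison for a plug-in minimizer; see \citet[Theorem 5]{wang2026} for a related bound. For larger $V$, the bound $\Phi(\wh\pi)-\Phi(\pi)\le KV$ holds because $\Phi$ is bounded.

\emph{Separate pilot.} If $\wt\bb$ is $\F$-measurable, then $\wh\pi$ is response-free. Theorem \ref{th:risk} and \eqref{eq:plugin} prove the claim with $\rho_N=KV/N+|R_{\wh\pi}|+|R_\pi|$.

\emph{General pilot.} Let $\pi^\circ$ be a response-free minimizer of $\Phi$ over the feasible set, which is compact and convex. For $t,t'\in(0,1]$,
\[
\frac1t+\frac1{t'}-\frac4{t+t'}=\frac{(t-t')^2}{tt'(t+t')}\ge\frac{(t-t')^2}2.
\]
The optimality of $\pi^\circ$ and \eqref{eq:plugin} therefore give
\[
\frac1{2N}\sumI a_i(\wh\pi_i-\pi_i^\circ)^2\le\Phi(\wh\pi)+\Phi(\pi^\circ)-2\Phi\Big(\frac{\wh\pi+\pi^\circ}2\Big)\le\Phi(\wh\pi)-\Phi(\pi^\circ)\le KV.
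\]
Since $\g=u\nabla p_{\0}$ with both factors bounded, we have $b_i^2\le Ka_i$. By (C4) and the Cauchy--Schwarz inequality, $N^{-1}\sum_ib_i|1/\wh\pi_i-1/\pi_i^\circ|\le KV^{1/2}$. As $\pi^\circ$ is response-free,
\[
\E\Big(\frac1N\sumI\frac{b_i}{\wh\pi_i}\Bigm|\F\Big)\le\Phi(\pi^\circ)+K\,\E(V^{1/2}\mid\F)\le\Phi(\pi)+K\,\E(V^{1/2}\mid\F).
\]
Theorem \ref{th:risk} now proves the claim with $\rho_N=K\,\E(V^{1/2}\mid\F)/N+|R_{\wh\pi}|+|R_\pi|$, because $\E V^{1/2}\le(\E V)^{1/2}\le K\eta_N^{1/2}$.

In both cases, the final assertions follow from Markov's inequality and by taking expectations.
\hfill$\blacksquare$

\end{document}
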